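# Linear or Exponential in the Horizon: A Sharp Threshold for the Undamped Nonsmooth Newton Method in Linear-Quadratic Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the worst-case growth, with the horizon $N$, of the number of iterations of the undamped nonsmooth Newton method on the normal map. We consider time-invariant linear-quadratic control problems with box constraints and unit control weight. Let $\delta$ bound the Hessian of the state cost with respect to the controls. For $\delta<1$ the method always terminates, and the worst-case count is linear in $N$. For every $\delta>1$ we construct one single-input problem on which the method terminates for every horizon and starting point, yet needs exponentially many iterations when started with all lower bounds active. On another fixed problem of this class, deciding convergence from a given starting point is PSPACE-complete. With the problem as input, convergence for all horizons is undecidable. For the primal-dual active set version, we obtain the same conclusions with several inputs, one-sided bounds and $\delta\le2000$. In that case no diagonal rescaling of the method helps.**

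## I. Introduction

A model predictive controller must solve an optimal control problem within each sampling period, so the dependence of the solver's iteration count on the horizon matters. Dontchev, Huang, Kolmanovsky and Nicotra [1] proposed nonsmooth Newton and Newton-Kantorovich methods for the normal map [2] of the optimality system. They noted that their convergence theorem applies when the generalized Jacobian has a small radius. They also reported small iteration counts, which in their engine example decreased as the horizon grew. We ask how far the smallness assumption can be relaxed, and what happens beyond that point.

For linear-quadratic problems the two methods coincide. Up to the treatment of ties, they are the primal-dual active set strategy [3]. Global convergence under smallness conditions goes back to [4], [5]. The strategy can cycle for P-matrices [6] and for positive definite matrices [7]. A lower bound linear in the dimension is proved in [8] for a globalized variant. Growth of iteration counts under mesh refinement is studied in [9], where the control-constrained example remains mesh independent.

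Exponential lower bounds are known for single-pivot methods [10] and for policy iteration [11], and PSPACE-completeness is known for strategy improvement [12]. Those constructions use a different instance for each size. The undecidability theorem of [13] concerns closed-loop stability with an exact solver.

In this paper the plant, cost, bounds and initial state are fixed, and only the horizon grows. The reduced Hessian is banded, and its condition number is bounded independently of $N$. To our knowledge, no superpolynomial bound on the length of a convergent run, and no hardness result for the method, was known in this setting.

In terms of the bound $\delta$, the smallness condition of [1] can be met for $\delta<2/3$. We show that the worst-case length of a terminating run is $\Theta(N)$ for every $\delta\in(0,1)$ and $2^{\Theta(N)}$ for every $\delta>1$. The main idea is to use a cycle of the method as a clock. Weakly coupled controls driven by this clock act as logic gates, and the computation they perform can switch the clock off.

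Section II treats box-constrained problems and states the simulation theorem. Section III gives the results for optimal control, and Section IV constructs the two clocks that they need. The theorems are proved in the Appendix.

We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms and their operator norms. The vector of ones is $\mathbf 1$.

## II. The nonsmooth Newton method for box-constrained problems

Let $G$ be a symmetric positive semidefinite $n\times n$ matrix, and let $C$ be a product of closed intervals of positive length. Consider

$$\text{Minimize } J(u)=\tfrac12\|u\|^2+\tfrac12\langle Gu,u\rangle-\langle b,u\rangle\quad\text{subject to } u\in C. \tag{1}$$

With $P$ the projection on $C$, the normal map is

$$\nu(z)=\nabla J(P(z))+z-P(z)=z+GP(z)-b. \tag{2}$$

It has a unique zero $\bar z$, and $\bar u=P(\bar z)$ solves (1).

Fix a rational $\theta\in[0,1]$; the choice in [1] is $\theta=0.1$. Let $D^k$ be diagonal, with $j$th entry $1$, $0$ or $\theta$ according as $z_j^k$ lies inside, outside or on the boundary of its interval. The Newton step $\nu(z^k)+(I+GD^k)(z^{k+1}-z^k)=0$ can be written as

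$$u^{k+1}=P(z^k)+D^k(z^{k+1}-z^k),\qquad z^{k+1}=u^{k+1}-\nabla J(u^{k+1}). \tag{3}$$

It is well defined because $GD^k$ has nonnegative eigenvalues.

We call the affine function $s\mapsto P(z^k)_j+D^k_{jj}(s-z_j^k)$ the *status* of coordinate $j$. It is the constant lower bound ($\mathsf L$), the constant upper bound ($\mathsf U$), the identity ($\mathsf F$), or one of two *ties* of slope $\theta$. If $\theta\in\{0,1\}$, the ties are among the first three.

The statuses at $z^k$ determine $z^{k+1}$. Hence the method converges if and only if it *terminates*, meaning that $z^k=\bar z$ for some $k$. A terminating run has at most $5^n$ steps.

**Theorem 1.** *Suppose that $\|G\|\le\delta$ with $0<\delta<1$. Then, for every $z^0$,*

$$\|z^{k+1}-\bar z\|\le\delta\|z^k-\bar z\|,$$

*and the method terminates within $1+4n+2n/\log_2(1/\delta)$ steps.*

The contraction estimate is an elementary condition of the kind found in [4], [5]. The passage to a step count follows ideas of Radzik [14] and Ye [15].

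For comparison, apply [1, Theorem 1] to (2) with exact steps and $A=I+G/2$. Its condition (9) becomes $\delta/(1-\delta/2)<1$, that is, $\delta<2/3$. In the other direction, the scalar problem with $C=[0,1]$ and $1<b<G$ has the cycle $\mathsf L\to\mathsf U\to\mathsf L$. We now turn such cycles into long convergent runs.

Let $\Omega$ be $[0,1]$ or $[0,\infty)$, and let $\Psi$ be a function of the form (1) on $\mathbb R^3$, with positive definite $G$ and $C=\Omega^3$. A *perturbed run* is a sequence of steps (3) in which $b$ is replaced by $b+e^k$, with $\|e^k\|_\infty\le\varepsilon_0$.

We call $\Psi$ a *clock of period $T\ge3$* if there are $\varepsilon_0>0$, distinct status vectors $s^0,\dots,s^{T-1},s^*$, a vector $\chi$ and affine functions $\ell_0,\dots,\ell_{T-1}$ with the following properties. All data are rational, and phase indices are taken modulo $T$.

- **(C1)** In a perturbed run, $s^*$ is followed by $s^*$, and $s^t$ by $s^{t+1}$ for $t\ne0$. Status $s^0$ is followed by $s^1$ if $\langle\chi,e^k\rangle>0$. If $\langle\chi,e^k\rangle<0$ at status $s^0$, the run reaches $s^*$.
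- **(C2)** Every perturbed run either reaches $s^*$ or eventually repeats $s^0,\dots,s^{T-1}$ forever.
- **(C3)** Let $\bar y^t$ and $\bar y^*$ be the vectors $u$ produced by unperturbed steps from $s^t$ and $s^*$. Then $\ell_t(\bar y^{t'})$ is $1$ for $t=t'$ and $0$ otherwise. The function $\omega=1-\ell_0$ satisfies $\omega(\bar y^*)>0$ and $\langle\nabla\omega,\chi\rangle>0$.

The gates rest on a scalar identity. Fix a rational $g>0$ and put $h=1+g$. Suppose that a coordinate in (3) satisfies $z=f-gu$. Write its status as $u=\hat u+Dz$, where $\hat u\in[0,1]$. Then

$$z=\frac{f-g\hat u}{1+gD}. \tag{4}$$

If the previous value of this coordinate of $z$ was below $1$, then $\hat u=0$, and

$$\operatorname{sign}z=\operatorname{sign}f,\qquad u=\frac{\xi f}{h},\qquad \xi=\frac{hD}{1+gD}. \tag{5}$$

We call $\xi$ the *bit* of the coordinate. It is $0$ for $\mathsf L$, $1$ for $\mathsf F$, and $\xi_\theta=h\theta/(1+g\theta)$ for a tie.

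An *automaton* acts on a row of $M$ cells, each holding $r$ bits. Every cell is updated by the same function of its own bits and those of its two neighbors. Missing neighbors are read as zero. One bit in each cell is the *stop bit*, and the automaton *stops* when some stop bit equals $1$.

Give each cell $T$ layers of threshold gates. Gate $a$ outputs $1$ when $\sum_{a'}W_{aa'}\xi_{a'}>\tau_a$, and its inputs $a'$ lie in the preceding layer.

- Layer $0$ has $r$ gates and holds the bits of the cell.
- Layer $1$ has one gate for each pattern of the $3r$ bits of the cell and its neighbors. Its weights are $+1$ on the ones of the pattern and $-1$ on the zeros. If the pattern has $j$ ones, then $\tau_a\in(j-1,j)$.
- Layer $2$ computes each of the $r$ updated bits as a disjunction of layer-$1$ gates.
- Each later layer, and then layer $0$, copies the preceding one.

Disjunctions and copies have weights $1$ and $\tau_a\in(0,1)$. Inputs from missing cells are omitted. We choose rational thresholds, the same in every cell, that avoid the finitely many sums $\sum W_{aa'}\xi_{a'}$ with $\xi_{a'}\in\{0,\xi_\theta,1\}$.

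Cell $c$ receives a clock variable $y^{(c)}\in\Omega^3$. Gate $a$, in cell $c(a)$ and layer $t(a)$, receives a variable $v_a\in\Omega$. Put $d_a=r+1$ for the stop gates of layer $0$, and $d_a=1$ for all other gates. With

$$\mu=r/h,\qquad K=(\mu+1)/\min\{1,\omega(\bar y^*)\},$$

define

$$\begin{aligned}
J={}&\sum_c\Psi(y^{(c)})+\frac h2\sum_av_a^2\\
&-\gamma\sum_av_a\Big(d_a\ell_{t(a)}(y^{(c(a))})+h\sum_{a'}\frac{W_{aa'}}{d_{a'}}v_{a'}-\gamma\tau_a\Big)\\
&-\gamma^2\mu\sum_c\omega(y^{(c)})+\gamma^2K\sum_{c<M}\omega(y^{(c)})\,\omega(y^{(c+1)}).
\end{aligned} \tag{6}$$

For small $\gamma$ this has the form (1), up to a constant.

**Theorem 2.** *Fix a clock and $h$. For each automaton one can compute $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$ and every $M\ge1$, the method (3) applied to (6) has the following properties.*

*(a) Suppose that at $z^0$ all clocks have status $s^0$, all gates have $z_a^0<1$, and layer $0$ holds a configuration $X$ of the automaton. If the automaton started at $X$ never stops, the method does not converge. If it first stops at time $j$, then all clocks have status $s^k$ at $z^k$ for $k\le Tj$, and the method later terminates with all clocks in status $s^*$.*

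*(b) If the automaton stops from every configuration of $M$ cells, the method terminates from every starting point.*

A symmetric Hessian transmits signals in both directions. Having at least three phases makes the backward signals harmless. The same device is used in Goto's parametron circuits [16].

## III. The nonsmooth Newton method for optimal control problems

Consider the problem

$$\begin{aligned}
\text{Minimize }\;&\tfrac12\sum_{i=0}^{N-1}\big(\langle Qx_i,x_i\rangle+\|u_i\|^2\big)+\tfrac12\langle Q_fx_N,x_N\rangle\\
\text{subject to }\;&x_{i+1}=Ax_i+Bu_i,\quad u_i\in U,\quad x_0\text{ given},
\end{aligned} \tag{7}$$

where $Q,Q_f$ are positive semidefinite and $U\subset\mathbb R^m$ is a box. A *control problem* is a choice of rational data $(A,B,Q,Q_f,x_0,U)$, **none of which depends on $N$**. Eliminating the states gives (1) with $n=mN$ and data $G_N,b_N$. We call $\sup_N\|G_N\|$ the *gain* of the problem.

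In the normal map of [1, Section III-B], the state and costate equations of (7) are affine in the states, the costates and $P(z)$. A Newton step solves them exactly, with $P(z)$ replaced by its affine model. The control components of the iterates therefore obey (3). The derivatives of the smooth part are constant, so the Kantorovich version gives the same iterates. Exact steps are admissible for the inexact versions, so our lower bounds also apply to their worst case.

### A. The threshold at gain one

**Theorem 3.** *Let $\delta\in(0,1)$ be rational. For every control problem of gain at most $\delta$, the method terminates from every starting point within $1+4mN+2mN/\log_2(1/\delta)$ steps. There is such a problem with $m=1$ and $U=[0,1]$ for which $\|\bar u\|\le2$ and the run from $z^0=-\mathbf 1$ satisfies*

$$\|P(z^k)-\bar u\|\ge(\delta/15)^k\qquad\text{for all } k<N.$$

Thus the linear rate in [1] cannot be replaced by a superlinear rate that is uniform in the horizon, even when the generalized Jacobian is updated at every step. Our main result concerns the other side of the threshold.

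**Theorem 4.** *Let $\delta>1$, and consider control problems with $m=1$, $U=[0,1]$ and gain at most $\delta$.*

*(a) There are such a problem and an integer $\Pi$ with the following properties. The method terminates for every $N$ and every starting point. For $N\ge\Pi$, the run from $z^0=-\mathbf 1$ satisfies*

$$\|P(z^k)-\bar u\|_\infty\ge\tfrac14\qquad\text{for all } k\le4^{\lfloor N/\Pi\rfloor}.$$

*(b) There is such a problem for which deciding convergence, given $N$ and $z^0\in\mathbb Q^N$, is PSPACE-complete.*

*(c) No algorithm decides, given such a problem, whether the method converges from $z^0=-\mathbf 1$ for every $N$.*

The start $-\mathbf 1$ declares all lower bounds active. The plants are shift registers together with a generator of an eventually periodic reference.

The optimization problems themselves are easy. Sequential quadratic programming solves them in one iteration, and the projected gradient method converges at a rate independent of $N$. The run in (a) repeats no status vector before termination, so a test for cycling would not interrupt it.

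### B. One-sided bounds and rescaling

In the examples for Theorem 4 the reduced Hessian is close to a multiple of the identity, and rescaling the cost removes the difficulty. This remedy fails in general. Consider the scaled normal map

$$\nu_\Gamma(z)=\nabla J(P(z))+\Gamma(z-P(z)),$$

where $\Gamma$ is any positive diagonal matrix, possibly depending on $N$.

**Theorem 5.** *Let $\theta\in\{0,1\}$. There are an integer $m$ and a control problem with $U=[0,\infty)^m$ and gain at most $2000$ such that, for every $N$ and $\Gamma$, the Newton method for $\nu_\Gamma$ terminates from every starting point and needs more than $2^N$ steps from $z^0=-\mathbf 1$. Statements (b) and (c) of Theorem 4 also hold for problems of gain at most $2000$ with $U=[0,\infty)^m$, where $m$ is fixed in (b) and part of the input in (c).*

## IV. Case Studies: Two Clocks

### A. A four-phase clock just above the threshold

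Let $\Omega=[0,1]$ and $\delta>1$. Choose a rational $g\in(1,\min\{\delta,2\})$ with $\theta(2+g)\ne1$, so that $\xi_\theta\ne1/2$. If $\theta>0$, require also $(1-\theta)g<1$. For a small rational $\eta>0$, put $\alpha=(\eta+\eta^2/2)/h$ and

$$\Psi(y)=\tfrac h2\|y\|^2-(1+\eta\alpha)y_1-\eta(1-y_1)y_2+\eta y_1y_3-\eta hy_2y_3-\tfrac{\eta^2}2(y_2-y_3).$$

A step satisfies $z=f-gy$, where

$$\begin{aligned}
f_1&=1+\eta\alpha-\eta y_2-\eta y_3,\\
f_2&=\eta(1-y_1)+\eta hy_3+\eta^2/2,\\
f_3&=-\eta y_1+\eta hy_2-\eta^2/2.
\end{aligned}$$

Substitution gives the following table. The symbol $\approx$ marks leading terms as $\eta\to0$.

| Status | $y$ | $z$ |
|---|---|---|
| $s^0=\mathsf{LFL}$ | $(0,\alpha,0)$ | $(1,\ \alpha,\ (\eta^2+\eta^3)/2)$ |
| $s^1=\mathsf{UFF}$ | $\approx(1,-\eta^2/(2h),-\eta/h)$ | $\approx(1-g,-\eta^2/(2h),-\eta/h)$ |
| $s^2=\mathsf{LLL}$ | $(0,0,0)$ | $(1+\eta\alpha,\ h\alpha,\ -\eta^2/2)$ |
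| $s^3=\mathsf{UFL}$ | $(1,\eta^2/(2h),0)$ | $\approx(1-g,\ \eta^2/(2h),-\eta)$ |
| $s^*=\mathsf{FFL}$ | $\approx(1/h,\ g\eta/h^2,0)$ | $\approx(1/h,\ g\eta/h^2,-\eta/h)$ |

The only entry of $z$ on a boundary is $z_1$ in the first row. Under a perturbation $e$ it becomes $1+\langle\chi,e\rangle$, with $\chi=(1,-\eta/h,0)$. Take $\varepsilon_0=\eta^3$ and consider any perturbed run.

In every step $y$ is bounded, so $f_1=1+O(\eta)$ and $f_2,f_3=O(\eta)$. By (4), $z_2,z_3<1$ after the first step. From then on (5) applies to these two coordinates, and $y_2,y_3=O(\eta)$.

If coordinate $1$ has status $\mathsf F$, then $z_1=1/h+O(\eta)$, so it keeps that status. It follows that $f_2>0>f_3$, and the run reaches $s^*$. If coordinate $1$ is tied and $\theta>0$, then (4) and $(1-\theta)g<1$ give $0<z_1<1$, so the run again reaches $s^*$. Together with the table, this proves (C1).

In a run that avoids $s^*$, coordinate $1$ must therefore alternate between $\mathsf L$ and $\mathsf U$. In any step from $\mathsf U$ other than the initial step,

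$$f_3=-\eta+O(\eta^2),\qquad f_2=\eta^2(1/2-\xi_3)+O(\eta^3)\ne0,$$

where $\xi_3$ is the bit of coordinate $3$. The next status is thus $s^0$ or $s^2$, and the run follows the cycle. This proves (C2).

The four vectors $\bar y^t$ are affinely independent, so they determine the functions $\ell_t$. We have $\bar y^3=\bar y^0+\chi$ and $\bar y^*=\bar y^0+\bar y_1^*\chi$. Hence $\langle\nabla\omega,\chi\rangle=1$ and $\omega(\bar y^*)=\bar y_1^*>0$, which proves (C3).

### B. A three-phase clock with one-sided bounds

Let $\Omega=[0,\infty)$ and $\theta\in\{0,1\}$. We take the matrix of the cycling example in [7] and change its linear term to give the cycle an exit:

$$\Psi(y)=100\big(\tfrac12\langle Hy,y\rangle-\langle w,y\rangle\big),\qquad
H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad w=\begin{pmatrix}2\\0\\-3\end{pmatrix}.$$

The leading minors of $H$ are $4,11,2$. Also $\operatorname{tr}H=20$ and $\operatorname{tr}H^{-1}=26$. The eigenvalues of $100H-I$ therefore lie in $(2,1999)$.

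The next table lists $y_j$ for free coordinates and $(w-Hy)_j$ for the others. These entries have the signs of $z$.

| Free set | Entries | Next free set |
|---|---|---|
| $s^0=\emptyset$ | $(2,0,-3)$ | $\{1,2\}$ or $\{1\}$ |
| $s^1=\{1,2\}$ | $(18,-10,7)/11$ | $\{1,3\}$ |
| $s^2=\{1,3\}$ | $(-1,-5,-2)/3$ | $\emptyset$ |
| $s^*=\{1\}$ | $(1,-5,-1)/2$ | $\{1\}$ |
| $\{2\}$ | $(2,0,-3)$ | $\{1,2\}$ or $\{1\}$ |
| $\{3\}$ | $(-1,-15,-3)/7$ | $\emptyset$ |
| $\{2,3\}$ | $(16,-15,-27)/38$ | $\{1\}$ |
| $\{1,2,3\}$ | $(16,-5,7)/2$ | $\{1,3\}$ |

This proves (C1) and (C2) with $\chi=(0,1,0)$ and small $\varepsilon_0$.

For (C3), take $\omega(y)=y_1+\frac7{10}y_2-2y_3$. Its values at $\bar y^0,\bar y^1,\bar y^2,\bar y^*$ are $0,1,1,1/2$, and $\langle\nabla\omega,\chi\rangle=7/10$. The functions $\ell_1,\ell_2$ exist because the three vectors $\bar y^t$ are affinely independent.

## V. Concluding Remarks

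For the problems (7), the smallness assumption of [1] can be relaxed to gain below one and to no bound above one. Above that value, time invariance, uniform conditioning and even convergence from every starting point do not give a polynomial bound in the horizon.

The results concern full Newton steps and worst-case data. The state dimensions in our examples are large, as is the number of inputs in Theorem 5. We have not determined the worst case at gain exactly one, or the smallest state dimension that permits exponential runs.

## Appendix

### Proof of Theorem 1

Put $\rho^k=P(\bar z)-P(z^k)-D^k(\bar z-z^k)$. The difference quotients of a scalar projection and the entries of $D^k$ lie in $[0,1]$. Hence $\|\rho^k\|\le\|z^k-\bar z\|$.

From (3) we get $(I+GD^k)(z^{k+1}-\bar z)=G\rho^k$. With $S=G^{1/2}$, this reads

$$z^{k+1}-\bar z=S(I+SD^kS)^{-1}S\rho^k.$$

Therefore

$$\|\rho^{k+1}\|\le\|z^{k+1}-\bar z\|\le\delta\|\rho^k\|\le\delta\|z^k-\bar z\|. \tag{8}$$

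The number $\rho_j^k$ depends only on the status of $z_j^k$, and it vanishes for the status of $\bar z_j$. So every $\|\rho^k\|^2$ is a subset sum of fixed numbers $w_1\ge\dots\ge w_p>0$, with $p\le4n$.

Let $\Sigma_i=w_i+\dots+w_p$ and $\Sigma_{p+1}=0$. A subset sum in $(\Sigma_{i+1},\Sigma_i]$ contains a term that is at least $w_i$. It is therefore at least $\max\{w_i,\Sigma_{i+1}\}\ge\Sigma_i/2$. Thus the $p$ intervals $[\Sigma_i/2,\Sigma_i]$ contain all nonzero values of $\|\rho^k\|^2$.

By (8), each interval contains at most $1+1/(2\log_2(1/\delta))$ terms of this sequence. Since $\rho^k=0$ implies $z^{k+1}=\bar z$, the bound follows. ∎

### Proof of Theorem 2

All $O$-estimates below are in the maximum norm, and they are uniform in $M$ and in the statuses. Their constants come from finite sums of weights and Neumann series, so they are computable from the automaton.

*Step 1: estimates for one iteration.* At $\gamma=0$, the matrix $I+GD^k$ is block diagonal, and its blocks belong to a finite set of invertible matrices. The couplings in (6) have row sums $O(\gamma)$. Hence $(I+GD^k)^{-1}$, $z^{k+1}$ and $u^{k+1}$ are uniformly bounded for small $\gamma$.

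Each gate satisfies $z_a=f_a-gv_a$, where

$$f_a=\gamma d_a\ell_{t(a)}(y^{(c(a))})+\gamma h\sum_{a'}\frac{W_{aa'}}{d_{a'}}v_{a'}-\gamma^2\tau_a+\frac{\gamma h}{d_a}\sum_{a''}W_{a''a}v_{a''}. \tag{9}$$

Clock $c$ takes a perturbed step with

$$e=\gamma\sum_{c(a)=c}d_av_a\nabla\ell_{t(a)}+\gamma^2\Big(\mu-K\sum_{c'=c\pm1}\omega(y^{(c')})\Big)\nabla\omega, \tag{10}$$

where missing neighbors are omitted. Both (9) and (10) are $O(\gamma)$. Thus every clock performs a perturbed run. By (4), every gate has $z_a<1$ after the first step.

Whenever all gates have $z_a<1$ before a step, (5) gives $v=O(\gamma)$. Then $e=O(\gamma^2)$, so a clock in status $s^t$ or $s^*$ produces $\bar y^t+O(\gamma^2)$ or $\bar y^*+O(\gamma^2)$. In a cell whose clock has status $s^t$, (5) and (9) now give

$$v_a=\begin{cases}\gamma d_a\xi_a/h+O(\gamma^2),&t(a)=t,\\ O(\gamma^2),&t(a)\ne t.\end{cases} \tag{11}$$

*Step 2: the gates compute.* Suppose that all clocks have status $s^t$, and let $a$ lie in layer $t+1$. The first term of (9) is $O(\gamma^3)$. The last sum involves only layer $t+2$, which differs from layer $t$ because $T\ge3$. By (11),

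$$f_a=\gamma^2\Big(\sum_{a'}W_{aa'}\xi_{a'}-\tau_a\Big)+O(\gamma^3). \tag{12}$$

The bracket is bounded away from zero by the choice of thresholds. So the new bit of $a$ is $0$ or $1$ and equals the output of its threshold gate. As long as the clocks cycle in phase, $T$ Newton steps perform one step of the automaton.

*Step 3: the clocks stop.* For a clock in status $s^0$, insert (11) in (10) and use $\nabla\ell_0=-\nabla\omega$. This gives

$$e=\gamma^2\Big(\mu-\frac1h\sum_{c(a)=c,\ t(a)=0}d_a^2\xi_a-K\sum_{c'=c\pm1}\omega(y^{(c')})\Big)\nabla\omega+O(\gamma^3). \tag{13}$$

Suppose that all clocks have status $s^0$. Up to $O(\gamma^2)$, the bracket is at least $1/h$ if the stop bit of the cell is $0$, and at most $-1/h$ if it is $1$. By (C1) and (C3), the clock continues in the first case and reaches $s^*$ in the second.

Now consider an arbitrary run. By (C2), after finitely many steps each clock either stays at $s^*$ or cycles forever. Suppose that a cycling clock has a neighbor that is at $s^*$ or out of phase. When the cycling clock has status $s^0$, the choice of $K$ makes the bracket in (13) at most $-1+O(\gamma^2)$. That clock then reaches $s^*$, a contradiction. Hence **either all clocks reach $s^*$, or all eventually cycle in phase.**

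*Step 4: if all clocks reach $s^*$, the method terminates.* With the clock statuses fixed, their equations give $y$ as an affine function of $v$, with linear part $O(\gamma)$. Thus (9) becomes $f=\tilde f+\Delta v$, where $\tilde f$ and $\Delta$ are fixed and $\|\Delta\|_\infty\le1/4$. By (5),

$$f^{k+1}=\tilde f+h^{-1}\Delta\,\Xi^kf^{k+1}.$$

Here $\Xi^k$ is diagonal with entries in $[0,1]$, and $\Xi^kf^k=f^k_+$, the positive part of $f^k$.

Let $\hat f$ be the fixed point of the contraction $f\mapsto\tilde f+h^{-1}\Delta f_+$. As in the proof of Theorem 1, $|\Xi^k\hat f-\hat f_+|\le|f^k-\hat f|$ componentwise. Consequently

$$\|f^{k+1}-\hat f\|_\infty\le\tfrac14\big(\|f^{k+1}-\hat f\|_\infty+\|f^k-\hat f\|_\infty\big).$$

So $f^k$ converges. It takes finitely many values, and is therefore eventually constant. The statuses and $z^k$ are then eventually constant too, and (3) gives $\nu(z^k)=0$.

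*Step 5: conclusion.* In case (a), Steps 2 and 3 show that the clocks cycle in phase until a stop bit appears in layer $0$. If none appears, the method does not terminate. If one appears, its clock reaches $s^*$. Then all clocks do, and Step 4 applies.

In case (b), suppose that the clocks eventually cycle in phase. By Step 2 the gates then simulate the automaton from some configuration. It stops, so a clock reaches $s^*$, a contradiction. Hence all clocks reach $s^*$, and Step 4 applies again. ∎

### Realization by a time-invariant control problem

**Lemma 1.** *Let $G_0=G_0^T,G_1,\dots,G_\beta$ be rational $m\times m$ matrices with $\lambda_{\min}(G_0)>2\sum_{j\ge1}\|G_j\|$. Let $\sigma_{i+1}=E\sigma_i$ be a rational linear system with rational initial state, and let $C_0,\dots,C_\beta$ be rational matrices. There is a control problem such that, for every $N$, its matrix in (1) is symmetric block Toeplitz with $G_j$ in position $(i,i-j)$, and*

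$$b_i=C_0\sigma_{i+1}+C_{N-i}\sigma_N,\qquad 0\le i<N.$$

*Blocks $G_j$ and $C_j$ with $j>\beta$ are understood to be zero.*

*Proof.* Choose rationals $g_j>\|G_j\|$ such that $\tilde G=G_0-2\sum_{j\ge1}g_jI$ is positive definite. The quadratic form

$$q_t=\langle\tilde Gu_t,u_t\rangle+\sum_{j=1}^\beta\Big(g_j\|u_t\|^2+g_j\|u_{t-j}\|^2+2\langle u_t,G_ju_{t-j}\rangle\Big)$$

is positive definite in $(u_t,\dots,u_{t-\beta})$. Extend $u$ by zero outside $0,\dots,N-1$. Then $\sum_tq_t$ is the quadratic form of the required Toeplitz matrix.

Take the state $x_i=(u_{i-1},\dots,u_{i-1-\beta},\sigma_i)$, with $x_0=(0,\dots,0,\sigma_0)$, and define

$$\begin{aligned}
\langle Qx_i,x_i\rangle&=q_{i-1}-2\langle C_0\sigma_i,u_{i-1}\rangle+R\|\sigma_i\|^2,\\
\langle Q_fx_N,x_N\rangle&=\langle Qx_N,x_N\rangle+\sum_{t\ge N}q_t-2\sum_{j=1}^\beta\langle C_j\sigma_N,u_{N-j}\rangle.
\end{aligned}$$

These forms do not depend on $i$ or $N$, and they are positive definite for large $R$. The terms containing $R$ do not depend on $u$. Summing over the horizon gives the required data. ∎

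In particular, $b$ may be any eventually periodic rational sequence, plus a correction of its last $\beta$ entries that depends on $N$ modulo a fixed period. Shift registers generate such sequences.

### Proof of Theorem 3

The upper bound is Theorem 1. For the example, put $\lambda=\delta/15$ and apply Lemma 1 with

$$G_0=9\lambda,\qquad G_1=-3\lambda,\qquad b_0=2,\qquad b_i=-\lambda^i\quad(i\ge1).$$

The gain is at most $15\lambda=\delta$. Testing the optimality condition with $u=0$ gives $\|\bar u\|^2\le\langle b,\bar u\rangle\le2$.

For each $i$, either $\bar u_i=1$ or $\partial_iJ(\bar u)\ge0$. The latter implies $2\bar u_i\ge b_i+3\lambda\bar u_{i-1}$, where $\bar u_{-1}=0$. By induction, $\bar u_i\ge\lambda^i$.

On the other hand, $z_i^k<0$ for all $i\ge k$. This holds at $k=0$. If it holds at $k$, then $u_i^{k+1}=0$ for $i\ge k$, so $z_i^{k+1}=b_i<0$ for $i\ge k+1$. Thus $P(z^k)_k=0$, while $\bar u_k\ge\lambda^k$. ∎

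### Proof of Theorem 4

*Reduction to one input.* Use the clock of Section IV-A, with the same $h$ in (6). Take $\eta$ so small that $21\eta\le1/20$ and $g+21\eta\le\delta$. Then take a sufficiently small rational $\gamma$. Every diagonal entry of the Hessian of (6) equals $h$. The other nonzero entries link the same or adjacent cells and are invariant under translation of the cells.

Group the cells in consecutive pairs, and let $p$ be the number of variables in a pair. Put $\Pi=2^{p+1}$ and $M=2\lfloor N/\Pi\rfloor$. Assign variable $j\in\{1,\dots,p\}$ of pair $l\in\{0,\dots,M/2-1\}$ to time $l\Pi+2^j$. Call all other times *idle*.

For $j\ne j'$, the lag $(l-l')\Pi+2^j-2^{j'}$ is not a multiple of $\Pi$, and it determines $l-l'$, $j$ and $j'$. Variables with the same $j$ in different pairs are not coupled. We can therefore define a symmetric scalar Toeplitz matrix by giving each such lag the corresponding Hessian entry, lag zero the value $g$, and all other lags the value zero. Its restriction to the assigned times is the matrix $G$ of (6).

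This Toeplitz matrix is $gI+\Delta$ and has bandwidth below $2\Pi$. The two clocks of a pair contribute $4(2+h)\eta\le20\eta$ to the absolute row sum of $\Delta$, and the other couplings contribute $O(\gamma)$. Hence $\|\Delta\|\le\|\Delta\|_\infty\le21\eta$, and the gain is at most $\delta$.

The linear term of (6) is the same in every cell, apart from corrections of size $O(\gamma^2)$ in the first and last cells. Extend the common part periodically in time, with value $-1$ at residues other than the $2^j$. Add the two corrections. Add one more terminal correction that resets the periodic part to $-1$ in an incomplete final period. Lemma 1, with $\beta=2\Pi$, realizes these data for all $N$ by one control problem. We have $\|b\|_\infty\le2$, and $b_i\le-1/2$ at every idle time.

For any statuses, a step satisfies $u=\hat u+Dz$ and

$$(I+gD)z=b-g\hat u-\Delta u,\qquad 0\le\hat u\le\mathbf 1.$$

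This gives $\|u\|_\infty<6$, and hence $\|\Delta u\|_\infty<1/2$. So every idle coordinate has status $\mathsf L$ after any step. Once the idle coordinates have that status, the assigned coordinates follow exactly the method for (6). If $N<\Pi$, all times are idle and the method terminates within two steps.

At $z^0=-\mathbf 1$ all clocks have status $s^2$ and all bits are zero. By (12), two steps later the hypothesis of Theorem 2(a) holds with the zero configuration.

*Part (a).* Use an automaton with four bits per cell. With

$$\mathrm{pulse}_c=\mathrm{on}_c\wedge(\mathrm{carry}_{c-1}\vee\neg\,\mathrm{on}_{c-1}),$$

its rule is

$$\begin{aligned}
\mathrm{on}_c'&=1,&\mathrm{digit}_c'&=\mathrm{digit}_c\oplus\mathrm{pulse}_c,\\
\mathrm{carry}_c'&=\mathrm{digit}_c\wedge\mathrm{pulse}_c,&\mathrm{stop}_c'&=\mathrm{carry}_c\wedge\neg\,\mathrm{on}_{c+1}.
\end{aligned}$$

From time $1$ on, cell $1$ receives a pulse at every step, and each cell passes every second pulse to the right. From any configuration, cell $M$ therefore eventually carries, and the automaton stops. Theorem 2(b) gives termination from every starting point.

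From the zero configuration, only cell $M$ can raise its stop bit. Its first carry requires $2^M$ pulses at cell $1$. By Theorem 2(a), the clocks are still cycling for all $k\le2^M=4^{\lfloor N/\Pi\rfloor}$. During that time the first coordinate of each clock projects to $0$ or $1$. At the solution it equals $1/h+O(\eta^2)+O(\gamma^2)$, which lies in $[1/4,3/4]$ because $2<h<3$. This proves (a).

*Part (b).* Each iterate is obtained from the current statuses by solving a rational linear system of polynomial size. One can therefore run $5^N$ steps in polynomial space, which proves membership in PSPACE.

For hardness, fix a deterministic one-tape Turing machine that stays within its input region and has a PSPACE-complete acceptance problem. Such a machine is obtained by padding a PSPACE-complete language; see [17]. Let each cell encode a tape symbol and, if present, the head and its state. Raise the stop bit on acceptance, and freeze the configuration on rejection. This defines a fixed automaton.

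An input word, with an unused cell appended if needed to make $M$ even, gives in polynomial time a horizon $N=\Pi M/2$ and a point $z^0\in\{-1,1/2\}^N$. The idle entries are $-1$, and the assigned entries satisfy the hypothesis of Theorem 2(a). The method converges from $z^0$ exactly when the word is accepted.

*Part (c).* Take a Turing machine with a one-way infinite, initially blank tape. By adding a step counter, we may assume that it either halts or moves arbitrarily far to the right.

Define an automaton that acts as follows from the zero configuration. It first marks every cell with a nonzero code. It then creates the head in the cell whose left neighbor is zero, and simulates the machine. It freezes if the machine halts, and it raises the stop bit if the head reaches a cell whose right neighbor is zero.

This automaton stops for every even $M\ge2$ if and only if the machine never halts. The associated control problem is computable from the machine. By Theorem 2(a), an algorithm for (c) would decide the halting problem. ∎

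### Proof of Theorem 5

For one-sided bounds and $\theta\in\{0,1\}$, a Newton step for $\nu_\Gamma$ sets $u_j=0$ on the active coordinates and $\partial_jJ(u)=0$ on the free ones. The new $z_j$ is $-\partial_jJ(u)/\Gamma_{jj}$ in the first case and $u_j$ in the second. Hence the sequences of statuses and of vectors $u$ do not depend on $\Gamma$, and neither does the question whether a given step produces the solution. We may thus take $\Gamma=I$.

Use the clock of Section IV-B and $h=2$. Let the control at each stage consist of the variables of one cell, so that $M=N$. The matrix $G$ of (6) is block tridiagonal and block Toeplitz, with

$$G_0=\operatorname{diag}(100H-I,\ I)+O(\gamma),\qquad G_1=O(\gamma).$$

Its linear term is constant apart from corrections at the two ends. For small rational $\gamma$, Lemma 1 applies and the gain is at most $2000$.

The start $-\mathbf 1$ gives clock status $s^0$ and the zero configuration. For the counter used in Theorem 4(a), Theorem 2 gives termination from every starting point and more than $2^N$ steps from $-\mathbf 1$. The automata used in parts (b) and (c) give the remaining two statements in the same way. ∎
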